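# AN ALMOST LINEAR TIME ADDITIVE APPROXIMATION SCHEME FOR THE NESTED DISTANCE OF TREES WITH BOUNDED BRANCHING AND LOGARITHMIC DEPTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested distance measures how well one scenario tree can replace another in a multistage stochastic program. Backward recursion computes it in quadratic time, by comparing all pairs of subtrees at each stage. We show that, for bounded branching, almost all of these comparisons can be avoided if a small additive error is accepted.

For every $b$ and every $\delta>0$ there are a constant $C$ and a randomized algorithm with the following property. Given two trees with $T$ stages and at most $b$ children per node, it estimates the $r$-th power of their nested distance, normalized to $[0,1]$, within $\varepsilon$. It reads at most $C\,2^{\delta T}\varepsilon^{-C}$ scenarios of the first tree, and its running time is this bound times the number $\tilde N$ of scenarios of the second. For logarithmic depth this gives time $O(\tilde N^{1+\delta}\varepsilon^{-C})$ for every $\delta>0$. The probabilities and the metrics are arbitrary.

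Lower bounds complete the result. If values are accessed only through their distances, then linearly many comparisons are necessary, and quadratically many without randomization. Under the randomized strong exponential time hypothesis, exact computation needs essentially quadratic time even for real-valued binary trees.

**Key words.** Stochastic Optimization, Nested Distance, Scenario Trees, Randomized Algorithms, Computational Complexity

**AMS subject classifications.** 90C15, 90C39, 49Q22, 68W20, 68W25

## 1. Introduction.

Multistage stochastic programs are solved on scenario trees, and large trees have to be replaced by small ones. Pflug and Pichler [17] proved that, for convex Lipschitz problems, the resulting error is controlled by the nested distance of the two trees. The distance has since become a standard criterion for scenario tree reduction [11, 13, 14].

To use the criterion one has to evaluate it. The first of the research questions in [17, Section 9] asks for a fast computation which exploits duality and compares as few subtrees as possible. For trees with $N$ and $\tilde N$ scenarios, backward recursion compares all $N\tilde N$ pairs of scenarios. Entropic regularization [9, 18] accelerates the transport problems but still visits every pair. A certified lazy version of the recursion is developed in [7], and stagewise independent processes admit a shortcut [6]. To our knowledge, no published method reaches every fixed additive accuracy in time $O(N^{2-\beta})$, $\beta>0$, for two arbitrary binary trees with $N$ leaves.

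Ordinary sampling does not help. Each stage involves a minimization, and each minimization turns sampling noise into bias. The usual guarantees for conditional sampling [12, 21] require a number of successors per node that grows with $T$ and $1/\varepsilon$, and a binary tree has only two. Multilevel estimators [10, 22] improve the dependence on $\varepsilon$, but their bounds lose a constant factor per stage. On a binary tree, a factor of two per stage already amounts to reading everything.

The main result of this paper, Theorem 6.1, states that for bounded branching the factor per stage can be made *arbitrarily close to one*, while the dependence on $1/\varepsilon$ remains polynomial. If the second tree has logarithmic depth, the distance is thus estimated in time almost linear in its size. The first tree may be much larger, and only a small part of it is read. The same holds for sampling from a nearly optimal transport plan. The error is additive, and the constants are very large.

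The restriction on the branching cannot simply be dropped. For one stage with $N$ successors and a general metric, fixed accuracy can be reached in subquadratic time [4], but the exponent must tend to two as the error tends to zero [3].

The proof improves an algorithm by using it as a subroutine. A given algorithm supplies the dual solution of a coarse version of the problem. With the reduced costs of that solution, a test reading very few scenarios recognizes whether the fine problem lies at the upper end of its error interval. This shortens the interval by a small fixed fraction. We convert the gain in accuracy into a gain in the *exponent* of the running time, and repeat.

Several ingredients are classical. Subtracting a value function is known as reward shaping [15], and it also underlies information relaxation duality [5]. The test uses exponential weights [8]. Mixing many coarse with few fine evaluations is the principle of multilevel Monte Carlo [10] and of precision sampling [2]. Repeated improvement of an approximation algorithm appears in [20]. An almost linear approximation scheme for another quadratic dynamic program, the edit distance, has recently been announced [16]. It concerns strings and is not used here.

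The paper is organized as follows. Section 2 fixes the setting. Section 3 shows how estimators for shallow trees compose. Section 4 contains the test, and Section 5 uses it to lower the exponent. Section 6 proves the main result and relates it to multistage optimization. Section 7 gives the lower bounds.

## 2. Definitions and Problem Description.

An integer $b\ge2$ is fixed throughout.

- **Trees.** A tree of depth $h$ has all its leaves, the *scenarios*, at stage $h$. Every other node has between $1$ and $b$ children, with positive conditional probabilities. Nodes of the first tree are denoted by $i$ and nodes of the second by $j$. Their children are $i'$ and $j'$, with conditional probabilities $p(i')$ and $\tilde p(j')$.
- **Pairs.** A *pair* $s=(i,j)$ consists of two nodes at the same stage. The pair of roots is $s_0$. A function $f$ on the pairs of one stage is a *matrix*, with *rows* $f(i,\cdot)$.
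- **Local plans.** For a non-terminal pair $s$, let $\mathcal A(s)$ be the set of vertices of the polytope of couplings of $p$ and $\tilde p$ on the children. A vertex is determined by its support, so $\ln|\mathcal A(s)|\le b^2$. For $a\in\mathcal A(s)$ we write
$$\langle a,V\rangle=\sum_{i',j'}a(i',j')V(i',j'),\qquad a(j'\mid i')=\frac{a(i',j')}{p(i')}.$$
- **The distance.** In two scenario trees $\mathbb P,\tilde{\mathbb P}$ of depth $T$ the nodes carry values $\xi_t,\tilde\xi_t$. Two scenarios have distance $d(i,j)=\sum_t d_t(\xi_t,\tilde\xi_t)$. For $r\ge1$, the number $\mathsf{dl}_r(\mathbb P,\tilde{\mathbb P})^r$ is the minimum of $\mathbb E_\pi d^r$ over all *feasible plans* $\pi$. These are the laws of sequences of pairs whose transitions are couplings of $p$ and $\tilde p$ [17, Definition 5.1 and Lemma 5.5]. A bound $\Delta>0$ with $d\le\Delta$ is given.
- **Computation.** Algorithms access the trees by moving from nodes to their children. Real arithmetic, $\exp$, $\ln$ and uniform random numbers have unit cost. So does a *comparison*, that is, one evaluation of $d(i,j)^r$.

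We embed the computation in a class of problems which is closed under passing to reduced costs. A *fee* is a function $\varphi(s,a)\ge0$ with $\min_{a\in\mathcal A(s)}\varphi(s,a)=0$ for every non-terminal pair $s$. For a matrix $f$ at some stage, define $V^\varphi[f]=f$ at that stage and
$$V^\varphi[f](s)=\max_{a\in\mathcal A(s)}\big\{\langle a,V^\varphi[f]\rangle-\varphi(s,a)\big\}\tag{2.1}$$
at earlier stages. Backward recursion for the nested distance is the case $\varphi=0$:
$$\mathsf{dl}_r(\mathbb P,\tilde{\mathbb P})^r=\Delta^r\big(1-V^0[f](s_0)\big),\qquad f=1-(d/\Delta)^r.\tag{2.2}$$

**Lemma 2.1 (Basic properties).** *Let $f,g$ be matrices at stage $h$.*

(i) *$V^\varphi$ is monotone and commutes with the addition of constants. Its values lie between $\min f$ and $\max f$, and $V^{\lambda\varphi}[\lambda f]=\lambda V^\varphi[f]$ for $\lambda>0$.*

(ii) *The function*
$$\varphi_g(s,a)=V^\varphi[g](s)+\varphi(s,a)-\langle a,V^\varphi[g]\rangle$$
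*is a fee, and $V^{\varphi_g}[f-g]=V^\varphi[f]-V^\varphi[g]$.*

(iii) *Choose $a(s)\in\mathcal A(s)$ for each $s$, and let $s_0,\dots,s_h$ be the Markov chain with these transitions. Then*
$$V^\varphi[f](s_0)\ge\mathbb E\Big[f(s_h)-\sum_{t<h}\varphi(s_t,a(s_t))\Big],$$
*with equality if every $a(s)$ is a maximizer in (2.1).*

*Proof.* Parts (i) and (iii) follow by backward induction. In (ii), $\varphi_g$ is a fee by (2.1). The difference $U=V^\varphi[f]-V^\varphi[g]$ satisfies $U(s)=\max_a\{\langle a,U\rangle-\varphi_g(s,a)\}$ and equals $f-g$ at stage $h$. □

*Remark 1.* The function $V^0[g]$ is a supermartingale under every feasible plan and a martingale under an optimal one. It plays the role of the dual solution in [17, Theorem 7.2], and the fees in (ii) are the associated reduced costs.

## 3. Estimators and Their Composition.

We first count only the rows of $f$ that are read. The trees and the fees are regarded as known.

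**Definition 3.1 (Attainable exponent).** *A number $\alpha>0$ is attainable if there is a constant $C$ such that, for all $h\ge0$ and $w\in(0,1]$, a randomized procedure does the following.*

1. *Using only the first tree, of depth $h$, and its random numbers, it selects at most $C2^{\alpha h}w^{-C}$ leaves.*
2. *For every second tree, every fee $\varphi$ and every matrix $f$ at stage $h$ with entries in $[0,1]$, it computes from the selected rows an estimate of $V^\varphi[f](s_0)$. The error is at most $w$ with probability at least $3/4$.*

*Its number of operations is bounded in terms of $h$ and $w$.*

Reading all rows shows that $\log_2 b$ is attainable. We shall prove that every positive number is.

Two observations will be used repeatedly. The median of $m$ independent runs fails with probability at most $e^{-m/8}$, by Hoeffding's inequality. Further, the selection does not depend on the second tree. Hence one selection in the subtree at $i$ serves to estimate $V^\varphi[f](i,j)$ for all $j$.

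When procedures are stacked, the rows read by one are estimates produced by another, and coarse estimates are cheaper than fine ones. The next definition accounts for this.

**Definition 3.2 (Estimator).** *An estimator of depth $h$, price exponent $\kappa>0$ and price $M\ge1$ does the following for every $w>0$.*

1. *Using only the first tree and its random numbers, it draws a list of requests $(i,v)$. Here $i$ is a leaf, and the accuracy $v>0$ belongs to a finite set determined by $w$. The list always satisfies*
$$\sum_{(i,v)}v^{-\kappa}\le Mw^{-\kappa}.\tag{3.1}$$
2. *Let the second tree, the fee $\varphi$ and $f$ with entries in $[0,1]$ be arbitrary, and let $f_v$ be any fixed matrices with $|f_v-f|\le v$. From the requested rows $f_v(i,\cdot)$ it estimates $V^\varphi[f](s_0)$ within $w$, with probability at least $3/4$.*

If $w\ge1$, an estimator answers $0$ and makes no request.

**Lemma 3.3 (Composition).** *There is a constant $K\ge1$, depending only on $b$, with the following property. Suppose that an estimator of depth $\ell$ and price $M$ uses at most three accuracies for each $w$, and that its numbers of requests and operations are bounded independently of $w$. Then*
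$$\alpha=\frac{\log_2(5K\ell M)}{\ell}$$
*is attainable. The procedure needs at most $C(h+1)^C2^{\alpha h}w^{-C}\tilde N$ operations, where $\tilde N$ is the number of leaves of the second tree and $C$ is a constant.*

*Proof.* Put $Q=5K\ell M$ and $M_q=Q^q/(5K\ell q)\ge1$. We construct estimators of depth $q\ell$ and price $M_q$, with the given price exponent $\kappa$ and at most $3^q$ accuracies. For $q=1$ we take the given one, which we call the *base estimator*.

For $q\ge2$ let $q_1=\lfloor q/2\rfloor$ and $q_2=\lceil q/2\rceil$. Let $F$ be the restriction of $V^\varphi[f]$ to stage $q_1\ell$. Its entries lie in $[0,1]$, and $V^\varphi[F](s_0)=V^\varphi[f](s_0)$.

Consider a node $i$ at this stage and an accuracy $v$ of the estimator of depth $q_1\ell$. Define $F_v(i,j)$ as the median of $m$ independent runs of the estimator of depth $q_2\ell$, with accuracy $v$, on the subtrees at $i$ and $j$. The same random numbers are used for all $j$. Choose $m$ such that
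$$3^qb^{2q\ell}e^{-m/8}\le\tfrac1{16},\qquad 3m\le Kq\ell.$$
This is possible with $K$ depending only on $b$. With probability at least $15/16$, we then have $|F_v-F|\le v$ for all these $v$.

Run the estimator of depth $q_1\ell$ three times on the matrices $F_v$, with fresh random numbers, and return the median. The total failure probability is at most $\frac1{16}+\frac5{32}<\frac14$. Only the requested rows of the $F_v$ are actually computed, each of them once. The price is therefore at most
$$3mM_{q_1}M_{q_2}\le\frac{Kq\ell\,Q^q}{25K^2\ell^2q_1q_2}\le M_q,$$
because $q_1q_2\ge q^2/5$.

A run with accuracy $w$ calls the base estimator with an accuracy below $1$ at most $qM_qw^{-\kappa}$ times. Here a call at a node $i$ is counted once for all $j$. The claim is clear for $q=1$. In general, by induction and (3.1), the number of calls is at most
$$\big(3q_1M_{q_1}+3mq_2M_{q_1}M_{q_2}\big)w^{-\kappa}\le qM_qw^{-\kappa}.$$

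For arbitrary $h$, append at most $\ell$ stages without branching to make the depth a positive multiple $q\ell$ of $\ell$. Answer requests with $f_v=f$ if $v<1$, and with $f_v=0$ otherwise. By (3.1), at most $M_qw^{-\kappa}\le Q\,2^{\alpha h}w^{-\kappa}$ rows are read.

Each call of the base estimator issues boundedly many requests. It also needs boundedly many operations for each of the at most $\tilde N$ nodes $j$ at its stage. Medians and bookkeeping add a factor polynomial in $h+\log(2/w)$. This gives the bound on the operations. □

## 4. A Test for Values Close to One.

Fix an integer $n\ge1$ and set
$$\Lambda=2e^{2nb^2+2},\qquad c=\frac1{2\Lambda}.\tag{4.1}$$
Consider trees of depth $\ell=2Rn$, where $R\ge1$ is an integer. Let $\psi$ be a fee, let $u$ be a matrix at stage $\ell$ with entries in $[0,1]$, and write $U=V^\psi[u]$.

A priori $U(s_0)$ lies in an interval of length $1$. We shall locate it in an interval of length $1-c$. The essential point is that $c$ does not depend on the depth. The test needs only approximate fees $\hat\psi$ with
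$$\psi\le\hat\psi\le\psi+c/\ell.\tag{4.2}$$

The test has rounds $k=1,\dots,2R$. Round $k$ is *active* at the stages $t\ge t_k:=\ell-kn$, so each round reaches $n$ stages closer to the root. For every round $k$ and every non-terminal node $i$ of the first tree, draw a child $\gamma_k(i)$ according to $p$, all independently.

At terminal pairs put $X_k(s)=-\Lambda(1-u(s))$. A non-terminal pair $s=(i,j)$ carries probability weights $\mu_k(\cdot\mid s)$ on $\mathcal A(s)$, which are uniform in its first active round. In each active round define, backwards in the stage and with $i'=\gamma_k(i)$,
$$\begin{aligned}
X_k(s,a)&=-\Lambda\hat\psi(s,a)+\sum_{j'}a(j'\mid i')\,X_k(i',j'),\\
X_k(s)&=\ln\sum_{a}\mu_k(a\mid s)\,e^{X_k(s,a)},\\
\mu_{k+1}(a\mid s)&=\mu_k(a\mid s)\,e^{X_k(s,a)-X_k(s)}.
\end{aligned}\tag{4.3}$$
All $X_k$ are nonpositive. Finally define the matrices
$$y_k(s)=\mathbb E\,e^{X_k(s)}-\frac1\Lambda\qquad(s\text{ at stage }t_k)$$
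and the number
$$Y=\max\Big\{0,\ \max_{R<k\le2R}V^\psi[y_k](s_0)\Big\}.$$

**Proposition 4.1 (Shortening the interval).** *It holds that*
$$U(s_0)-(1-c)\le Y\le U(s_0).$$

*Proof.* For the upper bound, let $\mathbb E_k$ denote expectation conditional on the draws of all rounds before $k$. These draws determine the weights $\mu_k$. We claim that, wherever round $k$ is active,
$$\mathbb E_k\,e^{X_k(s)}\le U(s)+1/\Lambda.\tag{4.4}$$
At terminal pairs, convexity gives $e^{-\Lambda(1-u)}\le u+e^{-\Lambda}\le u+1/\Lambda$.

For the induction step, note that $x\mapsto\ln(x^++1/\Lambda)$ is $\Lambda$-Lipschitz. Therefore
$$e^{-\Lambda z}(x+1/\Lambda)\le(x-z)^++1/\Lambda\qquad(x,z\ge0).$$
The draw $\gamma_k(i)$ is independent of the earlier rounds and of all draws below $i$. Jensen's inequality for the average over $j'$ thus yields
$$\begin{aligned}
\mathbb E_k\,e^{X_k(s,a)}&\le e^{-\Lambda\psi(s,a)}\big\langle a,\mathbb E_ke^{X_k}\big\rangle\le e^{-\Lambda\psi(s,a)}\big(\langle a,U\rangle+1/\Lambda\big)\\
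&\le\big(\langle a,U\rangle-\psi(s,a)\big)^++1/\Lambda\le U(s)+1/\Lambda.
\end{aligned}$$
Averaging with $\mu_k(\cdot\mid s)$ proves (4.4). Hence $y_k\le U$ at stage $t_k$, and monotonicity gives $Y\le U(s_0)$.

The lower bound is trivial if $U(s_0)\le1-c$. Suppose that $U(s_0)>1-c$. Choose maximizers $a^*(s)$ in the recursion for $U$. Let $(s_t)$ be the corresponding chain, independent of the draws, and write $a_t=a^*(s_t)$. By Lemma 2.1(iii),
$$\mathbb E\Big[1-u(s_\ell)+\sum_{t<\ell}\psi(s_t,a_t)\Big]<c.\tag{4.5}$$
With $\hat\psi$ in place of $\psi$ this expectation is at most $2c=1/\Lambda$, by (4.2).

The updates in (4.3) telescope. Since the initial weights are uniform and the final ones are at most one, every non-terminal pair satisfies
$$\sum_{k\text{ active at }s}\big(X_k(s,a^*(s))-X_k(s)\big)\le\ln|\mathcal A(s)|\le b^2.\tag{4.6}$$
The values $X_k(i',j')$ do not depend on $\gamma_k(i)$. Consequently, for $t_k\le t<\ell$,
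$$\mathbb E\,X_k(s_t,a_t)=-\Lambda\,\mathbb E\,\hat\psi(s_t,a_t)+\mathbb E\,X_k(s_{t+1}).$$
Sum (4.6) along the chain and take expectations. Now the sum over the stages telescopes as well:
$$\sum_{k=1}^{2R}\mathbb E\Big[X_k(s_\ell)-X_k(s_{t_k})-\Lambda\sum_{t=t_k}^{\ell-1}\hat\psi(s_t,a_t)\Big]\le\ell b^2.$$
Using the bound following (4.5), we obtain
$$\sum_{k=1}^{2R}\mathbb E\big[-X_k(s_{t_k})\big]\le2R\,(nb^2+1).$$
All summands are nonnegative, so some $k>R$ satisfies $\mathbb E X_k(s_{t_k})\ge-2(nb^2+1)$. For this $k$, Jensen's inequality and (4.1) give
$$\mathbb E\,y_k(s_{t_k})\ge\frac2\Lambda-\frac1\Lambda=2c.$$
By (4.5) the expected fees along the chain are less than $c$. Lemma 2.1(iii) now gives $Y\ge c\ge U(s_0)-(1-c)$. □

The staggered start of the rounds makes the test cheap at every distance from its starting node.

**Lemma 4.2 (Locality).** *Let $i$ be a node at stage $t_k$. Evaluating the row $X_k(i,\cdot)$ by (4.3) visits at most $\big(e(n+1)\big)^{m/n}$ nodes of the first tree at stage $t_k+m$. These nodes depend only on the draws.*

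*Proof.* The row $X_k(i,\cdot)$ is determined by the fees at the pairs $(i,j)$ and by the rows $X_{k'}(\gamma_{k'}(i),\cdot)$ for the rounds $k'\le k$ active at $i$. The same holds at every later stage. A visited node at stage $t_k+m$ therefore has the form $\gamma_{k_m}\circ\dots\circ\gamma_{k_1}(i)$ with
$$k\ge k_1\ge\dots\ge k_m\ge k-q,\qquad q=\lfloor m/n\rfloor.$$
There are at most $\binom{m+q}{q}$ such sequences. This number is $1$ if $q=0$, and otherwise it is at most $\big(e(1+m/q)\big)^q$. The last expression increases in $q$, and $q\le m/n$. □

## 5. Lowering the Exponent.

Fix $\delta\in(0,1]$ and choose $n$ with
$$\big(e(n+1)\big)^{1/n}\le2^{\delta/2}.\tag{5.1}$$
Let $c$ be given by (4.1). It depends only on $b$ and $\delta$.

**Proposition 5.1 (Self-improvement).** *Let $\alpha\ge\delta$ be attainable. Then there is an estimator satisfying the hypotheses of Lemma 3.3, whose depth $\ell$ and price $M$ obey*
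$$\frac{\log_2(5K\ell M)}{\ell}\le\Big(1-\frac c{32}\Big)\alpha.$$

*Proof.* Let $\mathsf A$ be a procedure attaining $\alpha$, and let $\ell=2Rn\ge4$. The symbol $\operatorname{poly}(\ell)$ stands for polynomials in $\ell$ which may depend on $b$, $\delta$, $\alpha$ and $\mathsf A$. For a target accuracy $w$ put
$$\kappa=\frac{\alpha\ell}4,\qquad\Theta=b^{4/\alpha},\qquad v=\frac w{1-c/4}.$$
The estimator uses the three accuracies $\Theta v$, $v$ and $v/2$.

*Normalization.* Request all rows of $f_{\Theta v}$ and compute $V^\varphi[f_{\Theta v}]$ exactly. Subtract $f_{\Theta v}$ from $f$, $f_v$ and $f_{v/2}$, pass to the fee of Lemma 2.1(ii), and divide these matrices and the fee by $v$. Denote the results by $f$, $f'$, $f''$ and $\varphi$. Then
$$|f|\le\Theta,\qquad|f'-f|\le1,\qquad|f''-f|\le\tfrac12.$$
By Lemma 2.1 it suffices to estimate the new value $V^\varphi[f](s_0)$ within $1-c/4$.

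*Reduction to the test.* Define
$$g=f'-1,\qquad u=\min\big\{1,(f''-\tfrac12-g)^+\big\},\qquad B=V^\varphi[g],\qquad\psi=\varphi_g.$$
We have $f-2\le g\le f$ and $f-1\le f''-\frac12\le f$. It follows that
$$f-1\le g+u\le f.\tag{5.2}$$
By Lemma 2.1(ii), $U=V^\psi[u]$ equals $V^\varphi[g+u]-B$.

Take any $\hat\psi$ satisfying (4.2), and let $y_k$ and $Y$ be as in Section 4. Put $Z=B(s_0)+Y$. Lemma 2.1(ii), applied at stage $t_k$, gives
$$Z=\max\Big\{B(s_0),\ \max_{R<k\le2R}V^\varphi[B+y_k](s_0)\Big\}.\tag{5.3}$$
By Proposition 4.1 and (5.2),
$$V^\varphi[f](s_0)-(2-c)\le Z\le V^\varphi[f](s_0).$$
Thus $Z+1-c/2$ is within $1-c/2$ of the desired value. It remains to estimate $Z$ within $c/4$.

*Estimation.* We define three families of random quantities, using independent random numbers for the three. Only a small part of them will be evaluated. Whenever the preceding steps succeed, the matrices passed to $\mathsf A$ are bounded by $\Theta+4$ in absolute value. We truncate them to this range in any case. Rescaling them to $[0,1]$ changes the required accuracy by a factor independent of $\ell$.

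(a) Let $\tau=c/(4\ell)\le c/12$. For every node $i$, let $\hat B(i,\cdot)$ be the median of $\operatorname{poly}(\ell)$ runs of $\mathsf A$ with accuracy $\tau$, applied to $g$ below $i$. There are at most $(\ell+1)b^{2\ell}$ pairs, so we can ensure that $|\hat B-B|\le\tau$ everywhere with probability at least $15/16$. On this event
$$\hat\psi(s,a)=\big(\hat B(s)+\varphi(s,a)-\langle a,\hat B\rangle+2\tau\big)^+$$
satisfies (4.2). We condition on such an outcome and use this $\hat\psi$ in the test.

(b) Let $\hat y_k(s)$ be the average of $e^{X_k(s)}-1/\Lambda$ over $\operatorname{poly}(\ell)$ independent copies of the draws. Since $0\le e^{X_k}\le1$, Hoeffding's inequality gives $|\hat y_k-y_k|\le c/12$ for all $k$ and all pairs, with probability at least $15/16$.

(c) For each $k$ with $R<k\le2R$, estimate $V^\varphi[\hat B+\hat y_k](s_0)$ by the median of $\operatorname{poly}(\ell)$ runs of $\mathsf A$, with accuracy $c/12$, on the trees cut at stage $t_k$. All these estimates succeed with probability at least $15/16$.

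Take the maximum of $\hat B(s_0)$ and the estimates in (c). By (5.3) it is within $c/4$ of $Z$, with probability at least $13/16$.

*The requests.* For each $k$, step (c) selects at most $\operatorname{poly}(\ell)2^{\alpha t_k}$ nodes at stage $t_k$. We evaluate $\hat B+\hat y_k$ only in these rows. By Lemma 4.2 and (5.1), this visits at most
$$\operatorname{poly}(\ell)\,2^{\alpha t_k+\alpha m/2}\tag{5.4}$$
nodes at stage $t_k+m$.

The rows of $\hat B$ are needed only at the root, at the visited nodes and at their children. One row at stage $t$ costs at most $\operatorname{poly}(\ell)2^{\alpha(\ell-t)}$ rows of $f'$. Summing over $k$ and $m$ gives at most $\operatorname{poly}(\ell)2^{\alpha\ell}$ rows of $f'$.

The matrix $u$ is needed only at the visited leaves, each of which costs one row of $f'$ and one of $f''$. Since $t_k\le\ell/2$, the bound (5.4) shows that there are at most $\operatorname{poly}(\ell)2^{3\alpha\ell/4}$ such leaves.

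All requests depend only on the first tree and the random numbers. After the normalization no parameter depends on $w$, so the numbers of requests and operations are bounded independently of $w$.

*The price.* The left side of (3.1) is at most
$$v^{-\kappa}\Big(b^\ell\Theta^{-\kappa}+\operatorname{poly}(\ell)2^{\alpha\ell}+\operatorname{poly}(\ell)2^{3\alpha\ell/4}\,2^\kappa\Big)\le\operatorname{poly}(\ell)\,2^{\alpha\ell}v^{-\kappa},$$
by the choice of $\kappa$ and $\Theta$. Moreover,
$$v^{-\kappa}=(1-c/4)^\kappa w^{-\kappa}\le2^{-c\alpha\ell/16}\,w^{-\kappa}.$$
We may therefore take $M=\operatorname{poly}(\ell)\,2^{(1-c/16)\alpha\ell}$. The assertion follows for sufficiently large $\ell$. □

## 6. The Approximation Scheme and Multistage Optimization.

We can now state the main result.

**Theorem 6.1 (Approximation of the nested distance).** *For every $b\ge2$ and $\delta>0$ there are a constant $C=C(b,\delta)$ and a randomized algorithm with the following property.*

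*Let $\mathbb P,\tilde{\mathbb P}$ be scenario trees of depth $T$ with at most $b$ children per node, let $\tilde{\mathbb P}$ have $\tilde N$ scenarios, and let $d\le\Delta$. For $r\ge1$ and $\varepsilon\in(0,1)$ the algorithm returns a number $W$ such that*
$$\big|W-\mathsf{dl}_r(\mathbb P,\tilde{\mathbb P})^r\big|\le\varepsilon\Delta^r$$
*with probability at least $3/4$. It reads at most $C2^{\delta T}\varepsilon^{-C}$ scenarios of $\mathbb P$, and it uses at most*
$$C\,2^{\delta T}\varepsilon^{-C}\tilde N\tag{6.1}$$
*comparisons and other operations. The same holds with $d^r$ replaced by any cost matrix with entries in $[0,\Delta^r]$.*

If every non-terminal node of $\tilde{\mathbb P}$ has at least two children, then $2^T\le\tilde N$ and (6.1) is at most $C\tilde N^{1+\delta}\varepsilon^{-C}$. After adjusting $\delta$, such a bound holds whenever $T=O(\log\tilde N)$.

The algorithm also gives access to transport plans.

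**Corollary 1 (Nearly optimal plans).** *Under the assumptions of Theorem 6.1, one can sample from a feasible plan $\pi$ with*
$$\mathbb E_\pi d^r\le\mathsf{dl}_r(\mathbb P,\tilde{\mathbb P})^r+\varepsilon\Delta^r$$
*within a bound of the form (6.1) per sample. The scenario of $\mathbb P$ may be supplied from outside, stage by stage. The node of $\tilde{\mathbb P}$ at stage $t$ is then produced before stage $t+1$ is revealed.*

*Proof.* (Proof of Theorem 6.1) We may assume that $\delta\le1$. Start with the attainable exponent $\log_2b\ge\delta$. As long as the current exponent is at least $\delta$, Proposition 5.1 and Lemma 3.3 reduce it by the factor $1-c/32$ or more. The number $c$ is the same in every step. After finitely many steps, Lemma 3.3 thus provides a procedure with an exponent $\alpha<\delta$.

Apply it to (2.2) with $w=\varepsilon$. Reading a row takes $\tilde N$ comparisons, and the polynomial factor in $T$ is absorbed by $2^{(\delta-\alpha)T}$. No property of $d^r$ other than its range has been used. □

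*Proof.* (Proof of the Corollary) Let $V=V^0[f]$ with $f$ as in (2.2). At the current pair $s$, apply the theorem to the subtrees in order to estimate $V$ at all pairs of children within $\varepsilon/(4T)$. Taking medians, make the total failure probability at most $\varepsilon/(2T)$.

Choose $a\in\mathcal A(s)$ optimal for the estimates. When the child $i'$ is revealed, draw $j'$ from $a(\cdot\mid i')$. Use fresh random numbers at every stage.

The resulting transition $\mathbb Ea$ is a coupling of $p$ and $\tilde p$, so the plan is feasible. It satisfies $V(s)-\langle\mathbb Ea,V\rangle\le\varepsilon/T$. Summing over the stages proves the error bound. Applying the theorem with $\delta/2$ absorbs the additional polynomial factors in $T$. □

*Remark 2.* The corollary provides an extension of decisions in the sense of [17, Section 1]. Let the loss $H(\xi,x)$ be $L$-Lipschitz in $\xi$, with a feasible set independent of $\xi$, and let $\tilde x$ be a policy on $\tilde{\mathbb P}$. Take $r=1$ and use at each stage the decision of $\tilde x$ at the sampled node. This is a randomized nonanticipative policy for $\mathbb P$. Its expected loss is at most
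$$\mathbb E_{\tilde{\mathbb P}}H(\tilde\xi,\tilde x)+L\big(\mathsf{dl}_1(\mathbb P,\tilde{\mathbb P})+\varepsilon\Delta\big).$$

## 7. Lower Bounds.

In this section both trees are complete binary trees with $N$ leaves and conditional probabilities $1/2$. All values before the last stage coincide. Every isomorphism $\sigma$ of the trees defines a feasible plan. If $\sigma$ is chosen uniformly, it matches any given pair of leaves with probability $1/N$.

The first bound shows that the exponent one cannot be lowered and that randomization is essential.

**Proposition 7.1 (Number of comparisons).** *Suppose that the values are accessible only through comparisons, and let $\Delta=1$. An algorithm estimating $\mathsf{dl}_r^r$ with error less than $1/4$ needs, in the worst case, at least $N/2$ comparisons if it succeeds with probability $3/4$. It needs more than $N^2/2$ comparisons if it is deterministic.*

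*Proof.* Use the discrete metric at the last stage. In the basic instance all $2N$ values are distinct, and the distance is $1$. For an isomorphism $\sigma$ and a set $S$ of leaves, modify this instance by giving $\sigma(i)$ the value of $i$ for $i\in S$. Then $\mathsf{dl}_r^r\le1-|S|/N$.

Let $S$ consist of all leaves and let $\sigma$ be uniform. An algorithm with $q$ comparisons behaves identically on the two instances, except with probability at most $q/N$. It must distinguish them, so $q/N\ge1/2$.

Now suppose that a deterministic algorithm compares at most $N^2/2$ pairs on the basic instance. By averaging, some $\sigma$ has at least $N/2$ pairs $(i,\sigma(i))$ which are not compared. Let $S$ be the set of these $i$. The algorithm gives the same answer on the modified instance, although there $\mathsf{dl}_r^r\le1/2$. □

The second bound concerns explicitly given real values, in the usual word RAM model. The *orthogonal vectors problem* asks whether two lists of $\nu$ vectors in $\{0,1\}^D$ contain vectors $z$ and $\tilde z$, one from each list, with $z\cdot\tilde z=0$. By the reduction of Williams [23], the randomized strong exponential time hypothesis (SETH) excludes bounded-error algorithms with running time $O(\nu^{2-\beta})$ for any $\beta>0$ when $D=\lceil\log_2^2\nu\rceil$. Related reductions are known for subtree isomorphism [1] and for high-dimensional transport [19].

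**Theorem 7.2 (High accuracy is quadratic).** *Assume randomized SETH, and let $r\ge1$ and $\beta>0$. No bounded-error algorithm with running time $O(N^{2-\beta})$ computes $\mathsf{dl}_r^r$ with absolute error less than $1/N$. This holds for the binary trees above with one-dimensional integer values of size $O(\log^2N)$.*

*Proof.* By repeating vectors we may assume that $\nu$ is a power of two. Let $m$ be the power of two with $4D\le m<8D$.

For $x\in\{0,1\}^m$, let $G(x)$ be the complete binary tree whose $k$-th leaf has the value $3k+x_k$. Leaves with different indices differ by at least $2$, so the identity is an optimal plan between $G(x)$ and $G(y)$. Its cost is $\rho(x,y)/m$, where $\rho$ is the Hamming distance.

Encode a vector $z$ of the first list as a string $x(z)$ by the substitutions $0\mapsto110$ and $1\mapsto101$. Encode $\tilde z$ from the second list as $y(\tilde z)$ by $0\mapsto100$ and $1\mapsto010$. These strings have weights $2D$ and $D$, and
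$$\rho\big(x(z),y(\tilde z)\big)=D+2\,z\cdot\tilde z.$$
Pad the following strings with zeros to length $m$:
$$x=(x(z),0^{D-1}),\qquad x'=(0^{3D},1^{D-1}),\qquad y=(y(\tilde z),1^{D-1}),\qquad y'=0^{4D-1}.$$
Represent $z$ by a node with the subtrees $G(x)$ and $G(x')$, and $\tilde z$ by a node with the subtrees $G(y)$ and $G(y')$. The two local plans have the Hamming costs
$$\rho(x,y)+\rho(x',y')=3D-2+2\,z\cdot\tilde z,\qquad\rho(x,y')+\rho(x',y)=3D.$$
The optimal cost at this pair of nodes is therefore $(3D-2)/(2m)$ if $z\cdot\tilde z=0$, and $3D/(2m)$ otherwise.

Attach the nodes of each list as the leaves of a complete binary tree. The two resulting trees have $N=2m\nu$ leaves. If there is no orthogonal pair, then $\mathsf{dl}_r^r=3D/(2m)$. If there is one, some isomorphism matches it, and
$$\mathsf{dl}_r^r\le\frac{3D}{2m}-\frac2N.$$
An error below $1/N$ thus decides the orthogonal vectors problem. Since $N=O(\nu\log^2\nu)$, the theorem follows. □

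*Remark 3.* Under the same hypothesis, a running time $O(N^{1+\delta}\varepsilon^{-\gamma})$ with $\delta+\gamma<1$ is impossible. In particular, the polynomial dependence on $1/\varepsilon$ in Theorem 6.1 cannot be replaced by a polylogarithmic one.

## 8. Summary and Outlook.

For trees of bounded branching and logarithmic depth, the cost of the nested distance depends sharply on the required accuracy. Exact computation is essentially quadratic under SETH. Any fixed additive error, and even an error that is a sufficiently small negative power of $\tilde N$, can be achieved in time $O(\tilde N^{1+\delta})$. Duality is what makes this possible: the reduced costs of a coarse problem allow very few scenarios to reveal something about a finer one.

**Future Research**

*Constants.* The exponent $C(b,\delta)$ arises from many repetitions of a small improvement. We do not claim that the algorithm is practical, and the best trade-off between $\delta$ and $C$ is open.

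*Relative Error.* If $\mathsf{dl}_r\ge\lambda\Delta$ for a known $\lambda>0$, Theorem 6.1 gives a relative error $\varepsilon$ at the additional cost $\lambda^{-rC}$. We have not obtained a relative approximation scheme for arbitrarily small distances.

*General Processes.* The test uses the finite number of local plans at each pair. It would be valuable to replace the first tree by an arbitrary process from which conditional samples can be drawn.
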